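\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,parskip}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\Er}{\mathcal{E}^{\mathrm{rand}}}
\newcommand{\Ef}{\mathcal{E}^{\mathrm{froz}}}
\newcommand{\wnorm}[1]{\left\| #1 \right\|_{\mathsf{w}}}

\title{Derandomized Runge-Kutta-Nystr\"om Methods in Equilibrium\\ via Dimension-Free Velocity Averaging}
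\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Randomized Runge-Kutta-Nystr\"om integrators gain half an order of $L^2$-accuracy from a random quadrature node. We show that the node can be frozen at its mean when the initial condition is Gibbs distributed. For every gradient Lipschitz potential, freezing the $3/2$- or $5/2$-order scheme multiplies its error by at most a universal constant, up to an explicit higher-order term. The constant is independent of the dimension, the step size and the friction, which may be zero. For each fixed potential of the natural regularity, the frozen versions of the $3/2$-, $5/2$- and $7/2$-order schemes are asymptotically strictly more accurate than the randomized ones. The proofs rest on a dimension-free velocity averaging estimate for Hamiltonian flows with Lipschitz force.
\end{abstract}

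\section{Introduction}

Unadjusted Hamiltonian and kinetic Langevin Monte Carlo require a numerical approximation of a flow that preserves the Gibbs measure. When the force has few derivatives, the approximation can be improved by evaluating the force at a random time within each step \cite{ShenLee,BM,BK}. The local errors then have small conditional means, and so they accumulate like a random walk.

For a prescribed initial condition this gain is well understood. If the vector field has $r$ bounded derivatives, the optimal worst-case order is $r$ for deterministic methods and $r+1/2$ for randomized ones \cite{HM}. For Hamiltonian flows, Bou-Rabee and Marsden \cite{BM} obtained order $3/2$ for gradient Lipschitz potentials with a uniform node. Bou-Rabee and Kleppe \cite{BK} then introduced two randomized Runge-Kutta-Nystr\"om (rRKN) schemes with a triangular node. They proved order $5/2$ for the first when the Hessian is also Lipschitz, and argued heuristically that the second has order $7/2$. They identify the triangular variable as the reason for the improvement over the Verlet integrator.

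Inside a sampler, however, the initial condition is already random, and the asymptotic bias is controlled by the error made from a Gibbs-distributed start. This suggests a question. \emph{Is there any potential on which the random node improves the accuracy in equilibrium, compared with the same scheme with the node frozen at its mean?}

The closest result known to us is due to Chen, Chewi, Lu and Zhang \cite{CCLZ}, who build on work of Pedrotti and Whalley. For strongly convex, gradient Lipschitz potentials and friction $2\sqrt L$, they show that a deterministic midpoint discretization of the kinetic Langevin diffusion needs $\tilde O(d^{1/4})$ steps in Wasserstein distance, whereas randomized midpoint methods need order $d^{1/3}$ steps on Gaussians. This compares worst cases, and it concerns the laws of the iterates of a diffusion scheme. Our question concerns trajectories and compares two schemes on one and the same potential. It also includes the Hamiltonian flow itself, where no noise is injected after time zero.

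We answer the question in the negative, up to a universal constant and a higher-order term. The main contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item For the $3/2$- and $5/2$-order schemes, the frozen error is bounded by a universal multiple of the randomized error, plus a term of the classical order (Theorem~\ref{thm:compare}). This holds for every gradient Lipschitz potential, with no convexity or further regularity. In particular, the Verlet integrator has order $3/2$ in equilibrium for a Lipschitz gradient, and a classical two-stage method has order $5/2$ for a Lipschitz Hessian (Theorem~\ref{thm:rates}).
\item For all three schemes and each fixed potential of the corresponding regularity, the ratio of the frozen to the randomized error tends to zero with the step size (Theorem~\ref{thm:strict}).
\item Increments of arbitrary square-integrable position observables along an equilibrium trajectory are almost orthogonal, uniformly in the dimension and the friction (Theorem~\ref{thm:orth}). This takes the place of the independence of the random nodes.
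\end{enumerate}

Here is the heuristic. A fixed grid makes an error of order $h^r$ only if the force oscillates along the trajectory in resonance with the grid. A Gaussian velocity is resonant with probability of order $h$, which leaves a root mean square error of order $h^{r+1/2}$. A similar effect is exploited in randomly dilated lattice rules \cite{KN}. The difficulty is to prove it when the trajectories are curved, the Jacobian of the flow is rough and the dimension is arbitrary.

We obtain the half order from the half derivative gained by velocity averaging in kinetic theory \cite{GLPS}; see \cite{BJ,HK} for averaging lemmas with a force. The proofs have four components: (a) a positive commutator estimate in the Hermite basis (Lemmas~\ref{lem:mult} and~\ref{lem:avg}); (b) a forward-backward martingale argument for the friction, in the manner of Lyons and Zheng \cite{LZ}; (c) a lower bound on the variance of the randomized scheme by a modulus of smoothness of the force (Lemmas~\ref{lem:smooth} and~\ref{lem:local}); and (d) two-sided stability in the sense of Spijker \cite{Spijker} (Lemma~\ref{lem:stab}). Commutator proofs of averaging lemmas are due to Jabin, Lin and Tadmor \cite{JLT} and Ars\'enio and Lerner \cite{AL}, who use Fourier multipliers. Our multiplier is a Gibbs-weighted counterpart of the one in \cite{JLT}, written with the creation and annihilation operators used by H\'erau and Nier \cite{HN}.

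Section~\ref{sec:alg} describes the schemes and the associated chains. Section~\ref{sec:ex} gives two examples, one of which shows that the equilibrium hypothesis cannot be dropped. The theorems and their proofs are in Section~\ref{sec:theory}.

\section{The Randomized and Frozen Algorithms}\label{sec:alg}

\subsection{Runge-Kutta-Nystr\"om 1.5, 2.5 \& 3.5}

Let $U:\R^d\to\R$ be a potential with force $\F=-\nabla U$. Write $\varphi_t=(q_t,v_t)$ for the flow of $\dot q_t=v_t$, $\dot v_t=\F(q_t)$. It preserves the Gibbs measure
\[
\mu=\pi\otimes\mathcal N(0,I_d),\qquad \pi(dx)\propto e^{-U(x)}dx .
\]
For a step size $h>0$ and a node $\su\in(0,1]$, put
\[
\F^-=\F(x),\quad \F^+=\F\big(x+\su hv+\tfrac12(\su h)^2\F^-\big),\quad
\F^*=\F\big(x+\tfrac h2v+\tfrac{h^2}{32}(3\F^-+\F^+)\big).
\]
The schemes of \cite{BM} ($r=1$) and \cite{BK} ($r=2,3$) are built from the maps
\begin{align*}
\Theta^1_h(\su)(x,v)&=\big(x+hv+\tfrac{h^2}2\F(x+\su hv),\ v+h\F(x+\su hv)\big),\\
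\Theta^2_h(\su)(x,v)&=\big(x+hv+\tfrac{h^2}2\F^-+\tfrac{h^2}{6\su}(\F^+-\F^-),\ v+h\F^-+\tfrac h{2\su}(\F^+-\F^-)\big),\\
\Theta^3_h(\su)(x,v)&=\big(x',\ v+\tfrac h6(\F^-+4\F^*+\F(x'))\big),\qquad x'=x+hv+\tfrac{h^2}6(\F^-+2\F^*).
\end{align*}
The \emph{randomized} scheme uses independent copies $\cU_0,\cU_1,\dots$ of a node $\cU$. The node is uniform on $(0,1)$ for $r=1$, and has the triangular density $2\su$ for $r=2,3$. The \emph{frozen} scheme uses $\bar\su=E\,\cU$ at every step, that is, $\bar\su=1/2$ for $r=1$ and $\bar\su=2/3$ for $r=2,3$. The two versions make the same number of force evaluations.

The frozen schemes are of classical type. For $r=1$ we get position Verlet. For $r=2$ we get the two-stage method based on Radau quadrature,
\begin{equation}\label{eq:radau}
\Theta^2_h(\tfrac23)(x,v)=\big(x+hv+\tfrac{h^2}4(\F^-+\F^+),\ v+\tfrac h4(\F^-+3\F^+)\big).
\end{equation}

\subsection{Application to an Unadjusted Hamiltonian Monte Carlo Chain}

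Fix a duration $T=nh$ with $n\in\mathbb N$. A transition of unadjusted Hamiltonian Monte Carlo (uHMC) from $x$ draws $\xi\sim\mathcal N(0,I_d)$, takes $n$ integration steps from $(x,\xi)$, and returns the final position. With a frozen scheme, $\xi$ is the only random input.

\subsection{Application to an Unadjusted Kinetic Langevin Chain}

For a friction $\gamma\ge0$, let $O_h(\mathsf b)(x,v)=(x,\,e^{-\gamma h}v+(1-e^{-2\gamma h})^{1/2}\mathsf b)$. The exact, randomized and frozen splittings are
\begin{align*}
Z_{k+1}&=O_h(\xi_k)\circ\varphi_h(Z_k),\\
Z^{\rm rand}_{k+1}&=O_h(\xi_k)\circ\Theta^r_h(\cU_k)(Z^{\rm rand}_k),\\
Z^{\rm froz}_{k+1}&=O_h(\xi_k)\circ\Theta^r_h(\bar\su)(Z^{\rm froz}_k).
\end{align*}
All three start from the same $Z_0\sim\mu$. The variables $Z_0$, $\xi_k\sim\mathcal N(0,I_d)$ and $\cU_k$ are independent, so $Z_k\sim\mu$ for every $k$. When $\gamma=0$ we have $Z_k=\varphi_{kh}(Z_0)$, which is the case relevant to uHMC.

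Let $L$ be a Lipschitz constant of $\F$, and let $\wnorm{(x,v)}^2=|x|^2+L^{-1}|v|^2$. The \emph{equilibrium errors} are
\[
\Er_r=\max_{k\le n}\big(E\wnorm{Z_k^{\rm rand}-Z_k}^2\big)^{1/2},\qquad
\Ef_r=\max_{k\le n}\big(E\wnorm{Z_k^{\rm froz}-Z_k}^2\big)^{1/2}.
\]

\section{Analytical Illustrations}\label{sec:ex}

The first example shows that freezing can gain half an order. The second shows that, from a prescribed initial condition, it can lose half an order.

\begin{example}[Gaussian target]\label{ex:gauss}
For $U(x)=|x|^2/2$, the map $\Theta^2_h(\su)$ acts on each pair $(x_i,v_i)$ by the matrix
\[
\begin{pmatrix}1-\frac{h^2}2+\frac{\su h^4}{12}&h-\frac{h^3}6\\[2pt] -h+\frac{\su h^3}4&1-\frac{h^2}2\end{pmatrix}
=\begin{pmatrix}\cos h&\sin h\\-\sin h&\cos h\end{pmatrix}
+\frac{(\su-2/3)h^3}{4}\begin{pmatrix}0&0\\1&0\end{pmatrix}+O(h^4).
\]
Hence $\Ef_2=O(\sqrt d\,h^3)$. For fixed $T$ and $\gamma$ and small $h$, Theorem~\ref{thm:compare} below gives $\Er_2\asymp\sqrt d\,h^{5/2}$.
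\end{example}

\begin{example}[Resonant initial condition]\label{ex:res}
Let $d=1$, $\gamma=0$, $T=1/2$, and let $h=T/n$ be small. Choose a smooth, nonzero, $1$-periodic function $\chi\ge0$ supported in $[\frac18,\frac14]+\mathbb Z$, with $|\chi^{(j)}|\le1$ for $0\le j\le3$. Let $U$ be even, with $U(0)=0$ and
\[
U'(x)=h^r\chi(x/h)\qquad\text{for }0\le x\le1 .
\]
Since $U'$ vanishes near $1$, we can extend $U$ to a confining potential whose first $r$ derivatives are $1$-Lipschitz.

Start from $(0,1)$. The frozen scheme evaluates the force only on $h(\mathbb Z+\{0,\frac12,\frac23\})$, where it vanishes. Its velocity therefore stays equal to $1$. The exact solution satisfies $v_T^2=1-2U(q_T)$ with $q_T\in[\frac14,\frac12]$, so $1-v_T\asymp h^r$. For $r=1,2$, the randomized scheme has error $O(h^{r+1/2})$ by \cite{BM,BK}.

For $r=3$ the randomized scheme fails as well. The node enters only through the argument of $\F^*$, which it moves by at most $h^5/32$, so $\F^*$ still vanishes. Thus Lipschitz bounds on three derivatives of $U$ do not give order $7/2$ from prescribed initial conditions.
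\end{example}

\section{Theory}\label{sec:theory}

\subsection{\texorpdfstring{$L^2$}{L2}-accuracy Theorems}

\begin{assumption}
The potential $U$ is of class $C^2$. We refer to the following conditions.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} The function $e^{-U}$ is integrable.
\item\label{A2} The gradient $\nabla U$ is $L$-Lipschitz.
\item\label{A3} The derivatives $\nabla^jU$ exist and are Lipschitz for $1\le j\le r$.
\end{enumerate}
\end{assumption}
For $r=1$, condition \ref{A3} adds nothing to \ref{A2}. For $r=2$ it is the Hessian Lipschitz condition of \cite{BK}.

We write $\|\cdot\|$ for the $L^2$-norm of a random variable, or of a function with respect to $\mu$. Vectors and tensors carry the Euclidean (Frobenius) norm. Unless a dependence is indicated, $C$ denotes a universal constant that may change from line to line. Define
\[
\sigma_r^2=\int E\wnorm{\Theta^r_h(\cU)(z)-E\,\Theta^r_h(\cU)(z)}^2\mu(dz),\qquad
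n_\gamma=\sum_{j=1}^ne^{-2\gamma jh},\qquad
\varepsilon_r=\sqrt{d/L}\,(L^{1/2}h)^{r+1}.
\]
Thus $\sigma_r^2$ is the variance that the random node creates in one step, and $n_\gamma$ counts the steps with a discount for friction.

\begin{theorem}[Frozen versus randomized, for every potential]\label{thm:compare}
Suppose that \ref{A1}--\ref{A2} hold, $LT^2\le1/4$, $T/h\in\mathbb N$ and $0\le\gamma h\le1$. Then for $r\in\{1,2\}$,
\begin{equation}\label{eq:two}
\Ef_r+\Er_r\le C\big(\sqrt{n_\gamma}\,\sigma_r+\varepsilon_r\big)
\qquad\text{and}\qquad
\sqrt{n_\gamma}\,\sigma_r\le C\big(\Er_r+\varepsilon_r\big).
\end{equation}
In particular,
\begin{equation}\label{eq:main}
\Ef_r\le C\big(\Er_r+\varepsilon_r\big).
\end{equation}
\end{theorem}

\begin{remark}
The term $\varepsilon_r$ has the order that the frozen scheme attains on a Gaussian, however rough $\nabla^2U$ is. By Example~\ref{ex:gauss}, the two errors in \eqref{eq:main} cannot be interchanged. By Example~\ref{ex:res}, the inequality fails if $\mu$ is replaced by a point mass. The quantity $\sigma_r$ does not involve the exact flow. So \eqref{eq:two} bounds the global error of a deterministic integrator by a variance that can be estimated from single steps.
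\end{remark}

\begin{theorem}[$L^2$-accuracy of the frozen schemes]\label{thm:rates}
Under the hypotheses of Theorem~\ref{thm:compare},
\[
\Ef_1\le C\sqrt{d/L}\,(L^{1/2}h)^{3/2}.
\]
If $\nabla^2U$ is also Lipschitz, then
\[
\Ef_2\le C\big(\sqrt{d/L}+L^{-2}\|\nabla^3U\|\big)(L^{1/2}h)^{5/2}.
\]
The same bounds hold for $\Er_1$ and $\Er_2$.
\end{theorem}

\begin{remark}
If $\nabla^2U$ is $L_H$-Lipschitz in operator norm, then $\|\nabla^3U\|\le dL_H$. This gives the bound of \cite[Theorem~1]{BK} at $\wnorm{z}^2\asymp d/L$, now for a deterministic integrator. The factors exponential in $\gamma T$ in \cite[Theorem~2]{BK} do not appear.
\end{remark}

\begin{theorem}[Freezing is asymptotically strictly better]\label{thm:strict}
Let $r\in\{1,2,3\}$. Fix $U$ satisfying \ref{A1}--\ref{A3}, a friction $\gamma\ge0$, and $T>0$ with $LT^2\le1/4$. As $h=T/n\to0$,
\[
\Er_r\asymp h^{r+1/2}\qquad\text{and}\qquad\Ef_r=o(h^{r+1/2}),
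\]
where the implied constants may depend on $U$, $\gamma$ and $T$.
\end{theorem}

For $r=3$ this proves in equilibrium the order predicted in \cite{BK}, at the regularity of Example~\ref{ex:res}.

The three theorems are consequences of the next one. We say that $g\in L^2(\mu)$ has \emph{degree at most $m$} if it is a polynomial of degree at most $m$ in $v$, with coefficients in $L^2(\pi)$.

\begin{theorem}[Almost orthogonality of increments]\label{thm:orth}
Suppose that \ref{A1}--\ref{A2} hold. Let $\gamma\ge0$, $h>0$ and $T=nh$. For all $g_0,\dots,g_{n-1}\in L^2(\mu)$ of degree at most $m$ and all $s_0,\dots,s_{n-1}\in[0,h]$,
\[
E\Big|\sum_{k=0}^{n-1}\big(g_k(\varphi_{s_k}(Z_k))-g_k(Z_k)\big)\Big|^2\le C_m\,(1+L^{1/2}T)\sum_{k=0}^{n-1}\|g_k\|^2,
\]
where $C_m$ depends only on $m$.
\end{theorem}

\begin{remark}
Take $\gamma=0$, $LT^2\le1/4$, $g_k=g$ and $s_k=s$, and integrate over $s$. For every $g\in L^2(\pi)$ we get
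\[
\Big\|h\sum_{k<n}g(q_{kh})-\int_0^Tg(q_t)\,dt\Big\|\le C\sqrt{Th}\,\|g\| .
\]
So Riemann sums along a Gibbs-distributed Hamiltonian trajectory converge at the Monte Carlo rate, with no regularity of $g$.
\end{remark}

\begin{corollary}[Asymptotic bias of frozen uHMC]\label{cor:bias}
Suppose that $U$ is $K$-strongly convex and satisfies \ref{A2}. Let $LT^2\le1/4$, $\gamma=0$ and $r\in\{1,2\}$. Then uHMC with the frozen scheme contracts the Wasserstein distance $W_2$ by the factor $1-KT^2/5$. Its unique invariant law $\pi_h$ with finite second moment satisfies
\[
W_2(\pi_h,\pi)\le\frac5{KT^2}\,\Ef_r .
\]
\end{corollary}

\begin{remark}
Suppose $\|\nabla^3U\|=O(\sqrt d)$, as holds when the Hessian is $O(1)$-Lipschitz in Frobenius norm. At fixed condition number and accuracy, \eqref{eq:radau} then needs $\tilde O(d^{1/5})$ force evaluations. This is the exponent that \cite{BK} obtains for the randomized scheme on Gaussians. Smaller exponents are known for other samplers, such as that of \cite{Picard}. We do not claim that the bias bound is sharp, nor that \eqref{eq:main} holds with biases in place of $L^2$-errors.
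\end{remark}

\subsection{Lemmas used in proofs of Theorems}

From now on $L=1$. This is achieved by replacing $(x,t,\gamma)$ with $(L^{1/2}x,L^{1/2}t,L^{-1/2}\gamma)$, which preserves the form of all the schemes. Integration by parts with a cutoff gives, by induction on $p\in\mathbb N$,
\begin{equation}\label{eq:mom}
\int|\F|^{2p}d\pi\le(d+2p-2)\int|\F|^{2p-2}d\pi .
\end{equation}
Hence $\|\F\|^2\le d$, and $\ell(x,v):=|v|+|\F(x)|$ has moments of all orders, with $\|\ell\|^2\le4d$.

We work in the real space $L^2(\mu)$, which is complexified when the spectral theorem is used. Operators act componentwise on vector-valued functions. Let $\cL$ be the skew-adjoint generator of the unitary group $w\mapsto w\circ\varphi_t$. Set
\[
D=-\Delta_x+\nabla U\cdot\nabla_x,\qquad N=-\Delta_v+v\cdot\nabla_v,\qquad A=1+D+N .
\]
These are commuting nonnegative self-adjoint operators, and $\Dom(A^{1/2})$ is the Sobolev space $H^1(\mu)$. The eigenspace $\cH_j=\ker(N-j)$ consists of Hermite polynomials of degree $j$ in $v$ with coefficients in $L^2(\pi)$. We write $\Pi_j$ for the projection onto $\cH_j$, and $\Pi_{\le m}=\Pi_0+\dots+\Pi_m$.

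Let $\mathcal C$ be the space of polynomials in $v$ with coefficients in $C_c^\infty(\R^d)$. It is a core for $A$, because $D$ is essentially self-adjoint on $C_c^\infty(\R^d)\subset L^2(\pi)$ \cite{Wielens}.

We use the Heinz--Kato inequality \cite{Kato} in the following form. Suppose that $S_\pm$ are defined on $\Dom(A^{1/2})$ and satisfy $\langle S_+w,w'\rangle=\langle w,S_-w'\rangle$ and $\|S_\pm w\|\le c\|A^{1/2}w\|$ there. Then
\begin{equation}\label{eq:HK}
|\langle S_\pm w,w'\rangle|\le c\,\|A^{1/4}w\|\,\|A^{1/4}w'\|\qquad\text{for }w\in\Dom(A^{1/2}),\ w'\in\Dom(A^{1/4}).
\end{equation}

All the lemmas assume \ref{A1}--\ref{A2}. The first three lead to Theorem~\ref{thm:orth}.

\begin{lemma}[Bounds for the Liouville operator]\label{lem:L}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The operator $\cL$ raises the degree by at most one, and $\|\cL w\|\le2\|Aw\|$. If $w$ has degree at most $m$, then $\|\cL w\|\le2\sqrt{m+1}\,\|A^{1/2}w\|$.
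\item For $w,w'\in\Dom(A)$, the form $\cR(w,w')=\langle\cL w,Aw'\rangle+\langle Aw,\cL w'\rangle$ satisfies
\[
|\cR(w,w')|\le2\|\nabla_vw\|\|\nabla_xw'\|+2\|\nabla_xw\|\|\nabla_vw'\|\le2\|A^{1/2}w\|\|A^{1/2}w'\|.
\]
\item If $g$ has degree zero, then $\|\cL^2g\|\le C\|Ag\|$ and $\|\cL^3g\|\le C\|A^{3/2}g\|$.
\end{enumerate}
In (a) and (c), finiteness of the right side implies membership in the domain on the left.
\end{lemma}

\begin{lemma}[Positive commutator]\label{lem:mult}
There are operators $\cK_\pm$ on $\Dom(A^{1/2})$, adjoint to each other there, which map elements of $\cH_j$ into $\cH_{j\pm1}$ and satisfy $\|\cK_\pm w\|\le\|A^{1/2}w\|$. For universal numbers $\kappa_j>0$, their sum $\cK$ satisfies
\[
\langle\cL w,\cK w\rangle\ge\sum_{j\ge0}\kappa_j\|\nabla_x\Pi_jw\|^2-\|N^{1/4}w\|^2,\qquad w\in\Dom(A).
\]
\end{lemma}

\begin{lemma}[Velocity averaging over one step]\label{lem:avg}
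For each $h>0$ there is a symmetric operator $M=M_++M_-$ with $\|M_\pm\|\le1$ and $M_\pm\cH_j\subset\cH_{j\pm1}$ that has the following property. For $f\in L^2(\mu)$, put $f_t=f\circ\varphi_{-t}$ and
\[
a(f)^2=\sup_{0\le t\le h}\|\Pi_{\le m}(f_t-f)\|^2+\sup_{0\le t\le h}\|M\Pi_0f_t\|^2 .
\]
Then, with constants $c_m,C_m>0$ that depend only on $m$,
\[
c_m\,a(f)^2\le\langle f,Mf\rangle-\langle f_h,Mf_h\rangle+C_mh\|f\|^2 .
\]
\end{lemma}

In the remaining lemmas $T=nh\le1/2$. For a finite signed measure $\nu$ on $[0,1]$, write
\[
g[\nu]=\int g\circ\varphi_{sh}\,\nu(ds),\qquad \omega_r(g)=\big\|\min(1,|h\cL|)^r\,g\big\| .
\]
The quantity $\omega_r(g)$ is a modulus of smoothness of $g$ along trajectories.

\begin{lemma}[Deterministic quadrature]\label{lem:quad}
Suppose that $\nu$ annihilates the polynomials of degree at most $r$, where $r\ge1$. For all real $b_k$ and all $g\in\Dom(\cL^r)$ of degree zero,
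\[
\Big\|\sum_{k<n}b_k\F[\nu](Z_k)\Big\|\le C_{\nu,r}\Big(\sum_{k<n}b_k^2\Big)^{1/2}\big(\|\F-g\|+h^r\|\cL^rg\|\big).
\]
If $\F\in\Dom(\cL^r)$ is fixed, the left side is $o(h^{r-1/2})$ as $h\to0$, uniformly over $|b_k|\le1$.
\end{lemma}

\begin{lemma}[Smoothing the force]\label{lem:smooth}
For $r\in\{1,2\}$ there is $g\in\Dom(\cL^r)$ of degree zero with
\[
\|\F-g\|+h^r\|\cL^rg\|\le C\big(\omega_r(\F)+h^3\sqrt d\big).
\]
\end{lemma}

The local errors are described by the following measures on $[0,1]$:
\begin{align*}
r=1:&\qquad\nu_\su=\delta_\su-ds,&\eta&=(s-\tfrac12)\,ds,\\
r=2:&\qquad\nu_\su=\delta_0+\frac{\delta_\su-\delta_0}{2\su}-ds,&\eta&=\tfrac16\delta_0+(s-\tfrac23)\,ds .
\end{align*}
Both $\nu_\su$ and $\eta$ annihilate the polynomials of degree less than $r$, and
\begin{equation}\label{eq:nu}
E\,\nu_\cU=0,\qquad\int s^r\,\nu_\su(ds)=\frac{\su-\bar\su}{r}.
\end{equation}

\begin{lemma}[Local errors]\label{lem:local}
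\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $r\in\{1,2\}$,
\[
\Theta^r_h(\su)-\varphi_h=\Big(h^2\F[\eta]+\frac{h^2}{r+1}\F[\nu_\su],\ h\F[\nu_\su]\Big)+\rho_\su,\qquad\|\rho_\su\|\le h\varepsilon_r .
\]
\item For $r\in\{1,2\}$, put $\tau_r^2=E\|\F[\nu_\cU]\|^2$. Then
\[
\|\F[\eta]\|+\|\F[\nu_{\bar\su}]\|\le C\omega_r(\F),\qquad\omega_r(\F)\le C\tau_r .
\]
If $\F\in\Dom(\cL^r)$, then also $\tau_r\le Ch^r\|\cL^r\F\|$.
\item If \ref{A3} holds with $r=3$, then $\F\in\Dom(\cL^3)$ and
\[
\Theta^3_h(\su)-\varphi_h=\Big(0,\ h\F[\nu_S]+\frac{h^4}{48}\big(\su-\tfrac23\big)(\nabla^2U)^2v\Big)+O(h^5).
\]
Here $\nu_S=\frac16(\delta_0+4\delta_{1/2}+\delta_1)-ds$. The remainder is measured in $L^2(\mu)$, uniformly in $\su$, with a constant that depends on $U$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Two-sided stability]\label{lem:stab}
Let $r\in\{1,2,3\}$. Take either $\su_j=\cU_j$ and $\mathcal E=\Er_r$, or $\su_j=\bar\su$ and $\mathcal E=\Ef_r$. With $\Gamma(x,v)=(x,e^{-\gamma h}v)$, put
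\[
S_k=\sum_{j<k}\Gamma^{k-j}\big(\Theta^r_h(\su_j)-\varphi_h\big)(Z_j),\qquad\mathcal S=\max_{k\le n}\|S_k\| .
\]
Then $\mathcal E\le C(\mathcal S+\varepsilon_r)$ and $\mathcal S\le C(\mathcal E+\varepsilon_r)$.
\end{lemma}

\subsection{Proofs of \texorpdfstring{$L^2$}{L2}-accuracy Theorems}

We begin with Theorem~\ref{thm:orth}. Its proof uses only Lemma~\ref{lem:avg}, and it is used in turn to prove Lemma~\ref{lem:quad}.

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
We argue by duality. Let $\Psi$ be a real random variable with $\|\Psi\|\le1$, and put $Z_k^-=\varphi_h(Z_{k-1})$. Define
\[
f_k=E[\Psi\mid Z_k=\cdot\,],\qquad f_k^-=E[\Psi\mid Z_k^-=\cdot\,]=f_{k-1}\circ\varphi_{-h},\qquad y_k=f_k+f_k^- .
\]
Then $\|f_k\|,\|f_k^-\|\le1$. Let $a_k=a(f_k)$ be as in Lemma~\ref{lem:avg}, and let $a^2=\sum_{k<n}a_k^2<\infty$. Since $g_k$ has degree at most $m$,
\[
E\Big[\Psi\sum_{k<n}(g_k\circ\varphi_{s_k}-g_k)(Z_k)\Big]=\sum_{k<n}\langle f_k\circ\varphi_{-s_k}-f_k,g_k\rangle\le a\Big(\sum_{k<n}\|g_k\|^2\Big)^{1/2}.
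\]
It therefore suffices to show that $a^2\le C_m(1+T)$. Summing Lemma~\ref{lem:avg} over the steps and using $\|M\|\le2$ gives
\begin{equation}\label{eq:tel}
c_ma^2\le4+C_mT+\sum_{k=1}^{n-1}\langle f_k-f_k^-,My_k\rangle .
\end{equation}
If $\gamma=0$, the last sum vanishes and the proof is complete.

For $\gamma>0$, let $\cO=e^{-\gamma hN}$ and $\|w\|_*^2=\langle w,(1-\cO)w\rangle$. The sequence $Z_0,Z_1^-,Z_1,\dots$ is a Markov chain with all marginals equal to $\mu$. The transition from $Z_k^-$ to $Z_k$ is given by the self-adjoint operator $\cO$. Hence, for any $w_k\in L^2(\mu)$, the variables
\[
w_k(Z_k)-\cO w_k(Z_k^-)\qquad\text{and}\qquad w_k(Z_k^-)-\cO w_k(Z_k)
\]
are forward and backward martingale differences, respectively. Each has second moment $\|w_k\|^2-\|\cO w_k\|^2\le2\|w_k\|_*^2$. Pair both sums with $\Psi$, then add and subtract the results. This yields
\[
\max\Big\{\Big|\sum_k\langle(1-\cO)y_k,w_k\rangle\Big|,\ \Big|\sum_k\langle(1+\cO)(f_k-f_k^-),w_k\rangle\Big|\Big\}\le\Big(8\sum_k\|w_k\|_*^2\Big)^{1/2},
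\]
where $1\le k\le n-1$. Choosing $w_k=y_k$ in the first bound and $w_k=(1+\cO)^{-1}My_k$ in the second gives
\begin{equation}\label{eq:jumps}
\sum_k\|y_k\|_*^2\le8,\qquad\sum_k\langle f_k-f_k^-,My_k\rangle\le\Big(8\sum_k\|My_k\|_*^2\Big)^{1/2}.
\end{equation}
On $\cH_j$ the operator $1-\cO$ equals $\lambda_j=1-e^{-\gamma hj}\le1$. These numbers increase, and $\lambda_{j+1}\le2\lambda_j$ for $j\ge1$. Consequently $\|M_-y\|_*\le\|y\|_*$ and $\|M_+(1-\Pi_0)y\|_*\le\sqrt2\,\|y\|_*$. It follows that
\[
\|My_k\|_*\le3\|y_k\|_*+\|M\Pi_0y_k\|\le3\|y_k\|_*+a_k+a_{k-1}.
\]
Now \eqref{eq:tel} and \eqref{eq:jumps} give $c_ma^2\le C_m(1+T+a)$, and so $a^2\le C_m(1+T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Insert Lemma~\ref{lem:local}(a) into the sums $S_k$ of Lemma~\ref{lem:stab}. Let $\hat S_k$ be the sums with the remainders $\rho$ omitted, so that $\|S_k-\hat S_k\|\le\varepsilon_r$. Note that $nh\le1/2$, and that $n_\gamma\ge e^{-2}$ because $\gamma h\le1$.

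Consider first the randomized scheme. Given the exact chain, the variables $\F[\nu_{\cU_j}](Z_j)$ are independent, and they are centered by \eqref{eq:nu}. The velocity component of $\hat S_k$ therefore has norm exactly
\[
h\tau_r\Big(\sum_{j=1}^ke^{-2\gamma jh}\Big)^{1/2}.
\]
By Lemma~\ref{lem:local}(b), the position component has norm at most $Cnh^2\tau_r\le Ch\tau_r$. Lemma~\ref{lem:stab} now gives
\begin{equation}\label{eq:rand}
\Er_r\le C\big(\sqrt{n_\gamma}\,h\tau_r+\varepsilon_r\big),\qquad\sqrt{n_\gamma}\,h\tau_r\le C\big(\Er_r+\varepsilon_r\big).
\end{equation}

Consider next the frozen scheme. By \eqref{eq:nu}, the measure $\nu_{\bar\su}$ annihilates the polynomials of degree at most $r$. Apply Lemma~\ref{lem:quad} with $b_j=e^{-\gamma(k-j)h}\mathbf 1_{j<k}$ and with $g$ from Lemma~\ref{lem:smooth}. The velocity component of $\hat S_k$ then has norm at most
\[
C\sqrt{n_\gamma}\,h\big(\omega_r(\F)+h^3\sqrt d\big).
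\]
The position component has norm at most $Cnh^2\omega_r(\F)$. Since $\omega_r(\F)\le C\tau_r$, Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:froz}
\Ef_r\le C\big(\sqrt{n_\gamma}\,h\tau_r+\varepsilon_r\big).
\end{equation}

Finally, subtracting the mean over $\cU$ in Lemma~\ref{lem:local}(a) shows that
\[
\big|\sigma_r-\big(1+h^2/(r+1)^2\big)^{1/2}h\tau_r\big|\le h\varepsilon_r .
\]
Since $\sqrt{n_\gamma}\,h\le1$, we may replace $h\tau_r$ by $\sigma_r$ in \eqref{eq:rand} and \eqref{eq:froz}. This proves \eqref{eq:two}, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
By \eqref{eq:rand}, \eqref{eq:froz} and Lemma~\ref{lem:local}(b), both errors are at most $C(h^{r+1/2}\|\cL^r\F\|+\varepsilon_r)$. We have $\cL\F=-\nabla^2U\,v$, so $\|\cL\F\|^2=\|\nabla^2U\|^2\le d$. If the Hessian is Lipschitz, then
\[
\|A^{1/2}\cL\F\|^2=2\|\nabla^2U\|^2+\|\nabla^3U\|^2<\infty .
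\]
Lemma~\ref{lem:L}(a) then gives $\F\in\Dom(\cL^2)$ and $\|\cL^2\F\|\le C(\sqrt d+\|\nabla^3U\|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
As $h\to0$ we have $\gamma h\le1$ eventually, $n_\gamma\asymp1/h$ and $\varepsilon_r=o(h^{r+1/2})$. Also $\F\in\Dom(\cL^r)$, by the preceding proof or by Lemma~\ref{lem:local}(c). By \ref{A1}, the Hessian does not vanish identically.

Let $r\le2$. Then $\cL\F\ne0$, and hence $\cL^r\F\ne0$ because $\cL$ is skew-adjoint. Monotone convergence gives $h^{-r}\omega_r(\F)\to\|\cL^r\F\|$. Thus $\tau_r\asymp h^r$ by Lemma~\ref{lem:local}(b), and \eqref{eq:rand} gives $\Er_r\asymp h^{r+1/2}$. For the frozen scheme, the position component of $\hat S_k$ is $O(h^{r+1})$. The velocity component is $o(h^{r+1/2})$ by the last assertion of Lemma~\ref{lem:quad}. Both bounds are uniform in $k$, so Lemma~\ref{lem:stab} gives $\Ef_r=o(h^{r+1/2})$.

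Let $r=3$. The Simpson measure $\nu_S$ annihilates cubics. By Lemmas~\ref{lem:local}(c) and~\ref{lem:quad}, the frozen scheme has $\mathcal S=o(h^{7/2})$. For the randomized scheme, $S_k$ contains in addition a sum of orthogonal terms. The norm of this sum is largest at $k=n$, where it equals
\[
\tfrac1{48}\,h^4\big(n_\gamma\operatorname{Var}\cU\big)^{1/2}\,\|(\nabla^2U)^2v\|\asymp h^{7/2}.
\]
Both claims now follow from Lemma~\ref{lem:stab}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Contractivity follows from a co-coercivity argument, as in \cite{CV,BM}. List the force evaluations along a trajectory in order. Denote their points by $X_j$, their times by $t_j$, and their weights in the velocity update by $hb_j$. Put $\alpha_j=hb_j(T-t_j)$, so that $\sum_j\alpha_j=T^2/2$. The final position and the evaluation points are
\[
x+Tv+\sum_j\alpha_j\F(X_j)\qquad\text{and}\qquad X_j=x+t_jv+\sum_{i<j}\alpha_{ji}\F(X_i).
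\]
Here $\alpha_{ji}=hb_i(t_j-t_i)$, except for the two stages of a single step of \eqref{eq:radau}, where $\alpha_{ji}=2h^2/9\le h^2/4\le\alpha_i$. In all cases $0\le\alpha_{ji}\le\alpha_i$.

Take two trajectories with the same initial velocity. Let $\zeta$, $\zeta_j$ and $G_j$ be the differences of their initial positions, of $X_j$ and of $\nabla U(X_j)$. Put $\beta=\sum_j\alpha_j|G_j|$ and $\Sigma=\sum_j\alpha_jG_j\cdot\zeta_j$. Then $|\zeta_j-\zeta|\le\beta$. Co-coercivity, $|G_j|^2\le G_j\cdot\zeta_j$, gives $\beta^2\le T^2\Sigma/2\le\Sigma/8$. Strong convexity gives
\[
\Sigma\ge\tfrac12KT^2\big(\tfrac12|\zeta|^2-\beta^2\big)\ge\tfrac14KT^2|\zeta|^2-\tfrac1{64}\Sigma .
\]
Therefore
\[
\Big|\zeta-\sum_j\alpha_jG_j\Big|^2\le|\zeta|^2-2\Sigma+3\beta^2\le|\zeta|^2-\tfrac{13}8\Sigma\le\big(1-\tfrac25KT^2\big)|\zeta|^2 .
\]
This proves contractivity, and with it the existence and uniqueness of $\pi_h$. One transition from $\pi$ lands within $W_2$-distance $\Ef_r$ of $\pi$. Hence $W_2(\pi_h,\pi)\le(1-KT^2/5)W_2(\pi_h,\pi)+\Ef_r$.
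\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:L}]
The adjoints of the partial derivatives in $L^2(\mu)$ are $\partial_{x_i}^*=\partial_iU-\partial_{x_i}$ and $\partial_{v_i}^*=v_i-\partial_{v_i}$. On $\mathcal C$,
\[
\cL=v\cdot\nabla_x-\nabla U\cdot\nabla_v=B-B^*,\qquad B=\sum_i\partial_{v_i}^*\partial_{x_i},\qquad B^*=\sum_i\partial_{x_i}^*\partial_{v_i}.
\]
The operator $B$ raises the Hermite degree by one, and $B^*$ lowers it by one. Let $w\in\mathcal C\cap\cH_j$. The relations $[\partial_{v_k},\partial_{v_i}^*]=\delta_{ik}$ and $[\partial_{x_k},\partial_{x_i}^*]=\partial_{ik}U$ give
\begin{equation}\label{eq:BB}
\|Bw\|^2=\mathfrak s(w)+\|\nabla_xw\|^2,\qquad
\|B^*w\|^2=\mathfrak s(w)+\langle\nabla_vw,\nabla^2U\,\nabla_vw\rangle\le\mathfrak s(w)+j\|w\|^2 .
\end{equation}
The same term appears in both identities, namely
\begin{equation}\label{eq:s}
\mathfrak s(w)=\sum_{i,k}\langle\partial_{x_i}\partial_{v_k}w,\partial_{x_k}\partial_{v_i}w\rangle\le\|\nabla_v\nabla_xw\|^2=j\|\nabla_xw\|^2 .
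\end{equation}

(a) Summing over the degrees gives $\|\cL w\|\le2\|(1+N)^{1/2}A^{1/2}w\|$ on $\mathcal C$. Both bounds follow by density, since $\cL$ is closed. If $w\in\Dom(\cL)$ has degree at most $m$, then $\langle\cL w,w'\rangle=-\langle w,\cL w'\rangle=0$ for all $w'\in\mathcal C\cap\cH_j$ with $j\ge m+2$. So $\cL w$ has degree at most $m+1$.

(b) On $\mathcal C$ we have $\nabla_x\cL=\cL\nabla_x-\nabla^2U\,\nabla_v$ and $\nabla_v\cL=\cL\nabla_v+\nabla_x$. By skew-symmetry of $\cL$,
\[
\cR(w,w')=\langle(I-\nabla^2U)\nabla_vw,\nabla_xw'\rangle+\langle(I-\nabla^2U)\nabla_xw,\nabla_vw'\rangle .
\]
This gives the bound, which extends to $\Dom(A)$ by (a).

(c) Let $w,w'\in\Dom(A)$ have degrees at most one and two, respectively. By (a) and (b),
\[
|\langle\cL w,Aw'\rangle|\le|\langle Aw,\cL w'\rangle|+|\cR(w,w')|\le C\|Aw\|\|A^{1/2}w'\| .
\]
By duality $\cL w\in\Dom(A^{1/2})$ and $\|A^{1/2}\cL w\|\le C\|Aw\|$. Then (a) gives $\|\cL^2w\|\le C\|Aw\|$, which contains the first claim.

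Now let $g\in\Dom(A^{3/2})\cap\cH_0$, so that $\cL g=v\cdot\nabla g\in\cH_1$. For $w'\in\Dom(A)\cap\cH_1$ we have $\|\nabla_vw'\|=\|w'\|$. Since $\nabla_vg=0$,
\[
|\langle\cL g,Aw'\rangle|\le|\langle\cL Ag,w'\rangle|+2\|\nabla_xg\|\|w'\|\le4\|A^{3/2}g\|\|w'\| .
\]
Hence $\cL g\in\Dom(A)$ and $\|A\cL g\|\le4\|A^{3/2}g\|$. Apply the previous paragraph to $w=\cL g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
Define
\[
\cK_+=B(N+2)^{-1/2},\qquad\cK_-=(N+2)^{-1/2}B^* .
\]
The bounds $\|\cK_\pm w\|\le\|A^{1/2}w\|$ on $\mathcal C$ follow from \eqref{eq:BB} and \eqref{eq:s}. They extend $\cK_\pm$ to $\Dom(A^{1/2})$. By density it suffices to prove the inequality for $w\in\mathcal C$.

Write $w_j=\Pi_jw$ and $w_{-1}=0$. Put $\phi_j=(j+2)^{-1/2}$ for $j\ge-1$, and $\psi_j=(\phi_{j-1}+\phi_j)/2$. With $p=Bw_{j-1}$ and $p'=B^*w_{j+1}$, the contribution of $\cH_j$ to $\langle\cL w,\cK w\rangle$ is
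\[
\langle p-p',\phi_{j-1}p+\phi_jp'\rangle=\psi_j\big(\|p\|^2-\|p'\|^2\big)+\tfrac12(\phi_{j-1}-\phi_j)\|p-p'\|^2 .
\]
The last term is nonnegative. Drop it, sum over $j$, and use \eqref{eq:BB}, \eqref{eq:s} and $\psi_{j-1}\ge\psi_{j+1}$. We obtain
\begin{align*}
\langle\cL w,\cK w\rangle&\ge\sum_{j\ge0}\big(\psi_{j+1}\|Bw_j\|^2-\psi_{j-1}\|B^*w_j\|^2\big)\\
&\ge\sum_{j\ge0}\big(\kappa_j\|\nabla_xw_j\|^2-j\psi_{j-1}\|w_j\|^2\big),\qquad\kappa_j=(j+1)\psi_{j+1}-j\psi_{j-1},
\end{align*}
where the terms containing $\psi_{-1}$ are absent. We have $j\psi_{j-1}\le\sqrt j$ and
\[
2\kappa_j=\Big(\frac{j+1}{\sqrt{j+2}}-\sqrt j\Big)+\Big(\frac{j+1}{\sqrt{j+3}}-\frac j{\sqrt{j+1}}\Big).
\]
Both brackets are positive, because $(j+1)^2>j(j+2)$ and $(j+1)^3>j^2(j+3)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
\emph{Step 1: the multiplier.} Put $\Lambda=(h^{-2}+A)^{1/2}$ and $R_\lambda=(\lambda+\Lambda^2)^{-1}$ for $\lambda>0$. Let $\varrho(d\lambda)=c_0\lambda^{1/2}d\lambda$, where the numerical constant $c_0$ is chosen so that $\int_0^\infty(\lambda+b)^{-2}\varrho(d\lambda)=b^{-1/2}$ for $b>0$. Thus $\int R_\lambda^2\,\varrho(d\lambda)=\Lambda^{-1}$. Define, as weak integrals,
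\[
M_\pm=\int_0^\infty R_\lambda\cK_\pm R_\lambda\,\varrho(d\lambda).
\]
By \eqref{eq:HK} and the Cauchy--Schwarz inequality,
\[
\int|\langle\cK_\pm R_\lambda w,R_\lambda w'\rangle|\,\varrho(d\lambda)\le\|A^{1/4}\Lambda^{-1/2}w\|\,\|A^{1/4}\Lambda^{-1/2}w'\|\le\|w\|\|w'\| .
\]
So $\|M_\pm\|\le1$. Symmetry of $M$ and the shift of degree are inherited from $\cK_\pm$. Since $\|R_\lambda\|\le(\lambda+h^{-2})^{-1}$, we also have
\begin{equation}\label{eq:Mlow}
\|M_+w\|\le h\|A^{1/2}w\| .
\end{equation}

\emph{Step 2: the gain of half a derivative.} Let $w_t=R_\lambda f_t$. This curve is continuous in $\Dom(A)$. It is continuously differentiable in $L^2(\mu)$, because $\cL R_\lambda$ is bounded. For $g\in L^2(\mu)$,
\[
\langle\dot w_t,g\rangle=\langle(\lambda+h^{-2}+A)w_t,\cL R_\lambda g\rangle=-\langle\cL w_t,g\rangle+\cR(w_t,R_\lambda g).
\]
Take $g=\cK w_t$. The left side is then $\frac12\frac d{dt}\langle w_t,\cK w_t\rangle$. Since $\|A^{1/2}R_\lambda\|\le\frac12\lambda^{-1/2}$, Lemma~\ref{lem:L}(b) bounds the last term by $2\lambda^{-1/2}\|A^{1/2}w_t\|^2$. With $\kappa=\min_{j\le m+1}\kappa_j$, Lemma~\ref{lem:mult} yields
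\[
\kappa\|D^{1/2}\Pi_{\le m+1}w_t\|^2\le-\tfrac12\tfrac d{dt}\langle w_t,\cK w_t\rangle+\|N^{1/4}w_t\|^2+2\lambda^{-1/2}\|A^{1/2}w_t\|^2 .
\]
Integrate over $t\in[0,h]$ and then against $\varrho$. For each $t$, the last two terms have $\varrho$-integral
\[
\langle f_t,N^{1/2}\Lambda^{-1}f_t\rangle+2c_0\langle f_t,A\Lambda^{-2}f_t\rangle\le C\|f\|^2 .
\]
On functions of degree at most $m+1$ we have $A\le D+m+2$. So the quantities
\[
\mathfrak a_t=\|A^{1/2}\Lambda^{-1/2}\Pi_{\le m+1}f_t\|,\qquad J=\int_0^h\mathfrak a_t^2\,dt
\]
satisfy
\[
2\kappa J\le\langle f,Mf\rangle-\langle f_h,Mf_h\rangle+C_mh\|f\|^2 .
\]
It remains to show that $a(f)^2\le C_mJ$.

\emph{Step 3: bounds that are uniform in time.} Let $P$ be the spectral projection of $A$ onto $[0,h^{-2}]$. Put $y_t=\Pi_{\le m+1}f_t$ and $p_t=\Pi_{\le m}f_t$. By the spectral theorem,
\begin{equation}\label{eq:lowhigh}
h\|A^{1/2}Py_t\|^2+\|\Lambda^{1/2}(1-P)y_t\|^2\le2\mathfrak a_t^2 ,
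\end{equation}
and the same holds with $p_t$ in place of $y_t$.

For $g\in\Dom(A)$ of degree at most $m$, we have $\frac d{dt}\langle p_t,g\rangle=\langle y_t,\cL g\rangle$. For the part $Py_t$, use skew-symmetry and Lemma~\ref{lem:L}(a). For the part $(1-P)y_t$, use \eqref{eq:HK} with $S_\pm=\pm\Pi_{\le m+1}\cL\Pi_{\le m+1}$. Since $\Lambda\ge h^{-1}$ and $\Lambda\ge A^{1/2}$, we get
\[
|\langle y_t,\cL g\rangle|\le C_m\big(\|A^{1/2}Py_t\|\|g\|+\|A^{1/4}(1-P)y_t\|\|A^{1/4}g\|\big)\le C_m\mathfrak a_t\|\Lambda^{1/2}g\| .
\]
Thus $\Lambda^{-1/2}p_t$ is absolutely continuous, with $\|\Lambda^{-1/2}\dot p_t\|\le C_m\mathfrak a_t$ for almost every $t$. In particular $\|P\dot p_t\|\le C_mh^{-1/2}\mathfrak a_t$, so
\begin{equation}\label{eq:low}
\|P(p_t-p_s)\|^2\le C_mJ\qquad\text{for }s,t\in[0,h].
\end{equation}
Let $P'$ be the spectral projection of $A$ onto a bounded interval $(h^{-2},b]$. By \eqref{eq:lowhigh},
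\[
\sup_t\|P'p_t\|^2\le\frac1h\int_0^h\|P'p_t\|^2dt+2\int_0^h\|\Lambda^{1/2}P'p_t\|\,\|\Lambda^{-1/2}\dot p_t\|\,dt\le C_mJ .
\]
Letting $b\to\infty$ gives $\sup_t\|(1-P)p_t\|^2\le C_mJ$. Together with \eqref{eq:low}, this bounds the first term of $a(f)^2$.

For the second term, note that $M\Pi_0=M_+\Pi_0$. By \eqref{eq:Mlow}, for every $s\in[0,h]$,
\begin{align*}
\|M\Pi_0f_t\|&\le h\|A^{1/2}Pp_t\|+\|(1-P)p_t\|\\
&\le h\|A^{1/2}Pp_s\|+\|P(p_t-p_s)\|+\|(1-P)p_t\| .
\end{align*}
Square and average over $s$. By \eqref{eq:lowhigh} and the bounds just proved, the result is at most $C_mJ$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Let $G=\cL^rg$, which has degree at most $r$. The Peano kernel
\[
\mathsf k(t)=\int_{(t,1]}\frac{(s-t)^{r-1}}{(r-1)!}\,\nu(ds)
\]
is bounded, and $\int_0^1\mathsf k\,dt=\int s^r\nu(ds)/r!=0$. Since $\nu$ also has mass zero, Taylor's formula gives
\[
\F[\nu]=\int\big((\F-g)\circ\varphi_{sh}-(\F-g)\big)\,\nu(ds)+h^r\int_0^1(G\circ\varphi_{th}-G)\,\mathsf k(t)\,dt .
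\]
The first claim follows from Minkowski's inequality and Theorem~\ref{thm:orth}, applied componentwise to $b_k(\F-g)$ and to $b_kG$.

For the second claim take $g=\F$. Let $G'$ have components in $\mathcal C$ and degree at most $r$. Apply Theorem~\ref{thm:orth} to $G-G'$, and use $\|G'\circ\varphi_{th}-G'\|\le h\|\cL G'\|$ for the rest. The norm of the sum is at most
\[
C_{\nu,r}\,h^r\big(h^{-1/2}\|G-G'\|+\|\cL G'\|\big).
\]
Divide by $h^{r-1/2}$, let $h\to0$, and then let $G'\to G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We first show that smoothness along trajectories controls smoothness in space:
\begin{equation}\label{eq:inverse}
\Omega:=\|\min(1,h^2D)\F\|\le C\omega_2(\F)\le C\omega_r(\F).
\end{equation}
Let $w=\chi(h^2D)\F$, where $\chi(b)=\min(b,1/b)$ and $\chi(0)=0$. Then
\[
\|w\|\le\Omega,\qquad h^2\|Dw\|\le\Omega,\qquad\langle\F,h^2Dw\rangle=\Omega^2 .
\]
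Lemma~\ref{lem:L}(c) gives $h^2\|\cL^2w\|\le C\Omega$. For $f\in C_c^\infty(\R^d;\R^d)$,
\[
\langle f,\cL^2w\rangle=-\langle v\cdot\nabla f,v\cdot\nabla w\rangle=-\langle f,Dw\rangle ,
\]
and the equality of the outer terms extends to $f=\F$ by density. Therefore
\[
\Omega^2=\langle\F,|h\cL|^2w\rangle\le\omega_2(\F)\,\|\max(1,|h\cL|)^2w\|\le C\omega_2(\F)\,\Omega ,
\]
which proves \eqref{eq:inverse}.

Now take $g=\mathbf 1_{[0,1]}(h^2D)\F$. Then $\|\F-g\|\le\Omega$, and so $\omega_r(g)\le\omega_r(\F)+\Omega$. By Lemma~\ref{lem:L}(c),
\[
h^3\|\cL^3g\|\le Ch^3\|(1+D)^{3/2}g\|\le C\big(h^3\|\F\|+\Omega\big).
\]
Since $b^r\le\min(1,b)^r+b^3$ for $b\ge0$, we have $h^r\|\cL^rg\|\le\omega_r(g)+h^3\|\cL^3g\|$. The claim follows from \eqref{eq:inverse} and $\|\F\|\le\sqrt d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
(a) The exact flow satisfies
\[
q_h=x+hv+h^2\int_0^1(1-s)\F(q_{sh})\,ds,\qquad v_h=v+h\int_0^1\F(q_{sh})\,ds .
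\]
The stated formula would hold with $\rho_\su=0$ if the force at the node were evaluated at $q_{\su h}$. It is evaluated instead at the Taylor polynomial of degree $r$ of $q_{\su h}$. By invariance of $\mu$, the two points differ in $L^2(\mu)$ by at most
\[
\frac{(\su h)^{r+1}}{(r+1)!}\|\cL^{r-1}\F\|\le\frac{(\su h)^{r+1}}{(r+1)!}\sqrt d .
\]
The force is $1$-Lipschitz, and it enters the update with a coefficient vector of length at most $2h/\su$. Hence $\|\rho_\su\|\le h^{r+2}\sqrt d$.

(b) Put $\hat\nu(\theta)=\int e^{i\theta s}\nu(ds)$, and let $\mathsf m$ be the spectral measure of $\F$ for the self-adjoint operator $-ih\cL$. Then
\[
\|\F[\nu]\|^2=\int|\hat\nu|^2\,d\mathsf m,\qquad\omega_r(\F)^2=\int\min(1,|\theta|)^{2r}\,d\mathsf m .
\]
The fixed measures $\eta$ and $\nu_{\bar\su}$ annihilate the polynomials of degree less than $r$. Their transforms are therefore bounded by $C\min(1,|\theta|)^r$, which proves the first inequality. Also $\int s^r|\nu_\su|(ds)\le2$ for all $\su$. Hence $|\hat\nu_\su(\theta)|\le2|\theta|^r$, which proves the last one.

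For the middle inequality we need
\[
V(\theta):=E|\hat\nu_\cU(\theta)|^2\ge C^{-1}\min(1,|\theta|)^{2r}.
\]
The function $V$ is continuous. It is positive for $\theta\ne0$, because $\su\mapsto\hat\nu_\su(\theta)$ is then analytic and not constant. By \eqref{eq:nu}, $V(\theta)/\theta^{2r}$ has a positive limit as $\theta\to0$. As $|\theta|\to\infty$, we have $V(\theta)\to1$ for $r=1$, while for $r=2$
\[
V(\theta)=\int_0^1\frac{1-\cos\theta\su}{\su}\,d\su-\Big|\int_0^1(e^{i\theta s}-1)\,ds\Big|^2\to\infty .
\]
This gives the required bound.

(c) The first two derivatives of $\F$ are bounded and Lipschitz. By \eqref{eq:mom}, the functions $\F$, $\cL\F=\nabla\F\,v$ and $\cL^2\F=\nabla^2\F[v,v]+\nabla\F\,\F$ belong to $H^1(\mu)$. Lemma~\ref{lem:L}(a) gives $\F\in\Dom(\cL^3)$.

In the rest of the proof, $O(h^j)$ denotes a term bounded by $h^j$ times a polynomial in $\ell(x,v)$, uniformly in $\su$. Such a term is $O(h^j)$ in $L^2(\mu)$. Gr\"onwall's inequality gives $\ell\circ\varphi_t\le e^t\ell$, so the Taylor remainders along the flow are of this form.

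We have $\F^+=\F^-+\su h\,\cL\F+O(h^2)$. The argument of $\F^*$ is therefore
\[
x+\tfrac h2v+\tfrac{h^2}8\F^-+\tfrac{\su h^3}{32}\cL\F+O(h^4)=q_{h/2}+\tfrac{h^3}{32}\big(\su-\tfrac23\big)\cL\F+O(h^4).
\]
It follows that
\[
\F^*=\F(q_{h/2})+\tfrac{h^3}{32}\big(\su-\tfrac23\big)(\nabla^2U(x))^2v+O(h^4).
\]
The measure $\frac16\delta_0+\frac13\delta_{1/2}-(1-s)\,ds$ annihilates quadratics, and $t\mapsto\F(q_t)$ has a Lipschitz second derivative on $[0,h]$. Hence $x'=q_h+O(h^5)$, and so $\F(x')=\F(q_h)+O(h^5)$. Substituting into the velocity update proves the formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $e_k$ be the difference between the numerical and the exact chain. The Gaussian increments cancel, so
\[
e_k=S_k+\sum_{j<k}\Gamma^{k-j}\Delta_j,\qquad\Delta_j=\Theta^r_h(\su_j)(Z_j+e_j)-\Theta^r_h(\su_j)(Z_j)-e_j .
\]
Let $E_j$ denote conditional expectation given $Z_0$, all the $\xi_i$, and $\cU_0,\dots,\cU_{j-1}$. We claim that
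\begin{equation}\label{eq:Delta}
|E_j\Delta_j|\le Ch|e_j|,\qquad E_j|\Delta_j|^2\le Ch|e_j|^2+Ch^{2r+4}\ell(Z_j)^2 .
\end{equation}
Except for the randomized scheme with $r=2$, the map $\Theta^r_h(\su_j)-\mathrm{id}$ is $Ch$-Lipschitz, and the claim is immediate.

The remaining case needs care, because $E\,\cU^{-2}=\infty$. The function $\F^+-\F^-$ is $3$-Lipschitz in $(x,v)$ and is bounded by $\su h\ell$. Since $\ell$ is $\sqrt2$-Lipschitz,
\[
|\Delta_j|\le Ch\big(|e_j|+\min\{|e_j|/\cU_j,\ h\ell(Z_j)\}\big).
\]
The first bound in \eqref{eq:Delta} follows from $E\,\cU^{-1}=2$. For the second, split according to whether $\cU_j>h^2$. This gives
\[
E_j\min\{|e_j|/\cU_j,\ h\ell(Z_j)\}^2\le4|e_j|^2\log(1/h)+h^6\ell(Z_j)^2 .
\]
Since $h\log(1/h)\le1$, the claim follows.

Decompose $\Delta_j$ into $E_j\Delta_j$ and a martingale difference. Using \eqref{eq:Delta}, $nh\le1/2$ and $\|\ell\|^2\le4d$, we obtain
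\[
\|e_k-S_k\|^2\le Ch\sum_{j<k}\|e_j\|^2+C\varepsilon_r^2 .
\]
This gives $\mathcal S\le C(\mathcal E+\varepsilon_r)$ directly. The discrete Gr\"onwall inequality gives $\mathcal E\le C(\mathcal S+\varepsilon_r)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} D. Ars\'enio and N. Lerner. An energy method for averaging lemmas. arXiv:2006.16058, 2020.

\bibitem{BJ} F. Berthelin and S. Junca. Averaging lemmas with a force term in the transport equation. arXiv:0811.4553, 2008.

\bibitem{BK} N. Bou-Rabee and T. S. Kleppe. Randomized Runge-Kutta-Nystr\"om methods for unadjusted Hamiltonian and kinetic Langevin Monte Carlo. arXiv:2310.07399, 2023.

\bibitem{BM} N. Bou-Rabee and M. Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. \emph{Ann. Appl. Probab.} 35, 2025.

\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.

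\bibitem{Picard} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906, 2026.

\bibitem{CV} Z. Chen and S. S. Vempala. Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. \emph{Theory Comput.} 18, 2022.

\bibitem{GLPS} F. Golse, P.-L. Lions, B. Perthame and R. Sentis. Regularity of the moments of the solution of a transport equation. \emph{J. Funct. Anal.} 76, 1988.

\bibitem{HK} D. Han-Kwan. $L^1$ averaging lemma for transport equations with Lipschitz force fields. arXiv:1011.6032, 2010.

\bibitem{HM} S. Heinrich and B. Milla. The randomized complexity of initial value problems. \emph{J. Complexity} 24, 2008.

\bibitem{HN} F. H\'erau and F. Nier. Isotropic hypoellipticity and trend to equilibrium for the Fokker-Planck equation with a high-degree potential. \emph{Arch. Ration. Mech. Anal.} 171, 2004.

\bibitem{JLT} P.-E. Jabin, H.-Y. Lin and E. Tadmor. Commutator method for averaging lemmas. arXiv:2003.05047, 2020.

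\bibitem{Kato} T. Kato. Notes on some inequalities for linear operators. \emph{Math. Ann.} 125, 1952.

\bibitem{KN} D. Krieg and E. Novak. A universal algorithm for multivariate integration. \emph{Found. Comput. Math.} 17, 2017.

\bibitem{LZ} T. J. Lyons and W. A. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.

\bibitem{ShenLee} R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. \emph{Adv. Neural Inf. Process. Syst.} 32, 2019.

\bibitem{Spijker} M. N. Spijker. On the structure of error estimates for finite-difference methods. \emph{Numer. Math.} 18, 1971.

\bibitem{Wielens} N. Wielens. The essential self-adjointness of generalized Schr\"odinger operators. \emph{J. Funct. Anal.} 61, 1985.

\end{thebibliography}

\end{document}
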